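# On relaxations of the rectangular knapsack problem: the trade-off between size and approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**
The rectangular knapsack problem asks for at most $k$ out of $n$ items that maximize the product of two linear profits. Schulze et al. gave an upper bound that exceeds the optimum by a factor of at most 4.5. This bound is the value of a linear relaxation with $O(n^2)$ inequalities whose constraints do not depend on the profits. We determine how far relaxations of this kind can be improved. Quadratic size suffices for the ratio 2. For odd $r\ge 3$, fixed $\varepsilon\in(\frac1r,\frac1{r-2})$ and all sufficiently large $k<n$, the smallest linear relaxation with ratio $1+\varepsilon$ has size $n^r/k^{r-2}$, up to polylogarithmic factors. For semidefinite relaxations and the worst value of $k$, the exponent of $n$ is $1/(2\sqrt\varepsilon)+O(1)$. The lower bounds need no complexity assumption and hold for profits in $\{0,1\}$.

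**Keywords** Quadratic knapsack problem · Extended formulation · Approximation ratio · Semidefinite programming

## 1 Introduction

In the *quadratic knapsack problem* (QKP), profits are earned by single items and by pairs of items. Schulze et al. (2020) introduced the special case with a cardinality constraint and a profit matrix of rank one, the *rectangular knapsack problem*

$$
\max\Big\{f(x)=(a^\top x)(b^\top x)\;:\;\sum_{i=1}^n x_i\le k,\ x\in\{0,1\}^n\Big\}. \tag{RKP}
$$

Here $a$ and $b$ are nonnegative integer vectors and $2\le k<n$. We write OPT for the optimal value. An optimal solution maximizes the hypervolume in the bi-objective problem with objectives $a^\top x$ and $b^\top x$.

Let $\mathcal U$ be the sum of the $k$ largest entries of $a$, multiplied by the corresponding sum for $b$. The main result of Schulze et al. is an algorithm that finds a solution of value at least $\mathcal U/4.5$. This is a statement about both a feasible solution and an upper bound, and they propose to use both in branch-and-bound. For feasible solutions, Bökler et al. (2022) showed that RKP is NP-hard and has a fully polynomial time approximation scheme (FPTAS).

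This article concerns the upper bound. The value $\mathcal U$, like the standard linear and semidefinite bounds for QKP, is obtained by optimizing over a relaxation whose constraints do not depend on the profits. We ask how large such a relaxation must be to guarantee a fixed ratio $1+\varepsilon$, and obtain the following answers.

- For $\varepsilon\ge1$, the smallest linear relaxation has size $\Theta(n^2)$.
- For odd $r\ge3$, $\frac1r<\varepsilon<\frac1{r-2}$ and $k_0(\varepsilon)\le k<n$, it has size $n^r/k^{r-2}$, up to powers of $\log n$.
- For $\varepsilon<\frac18$, let $d$ be the least positive integer with $4d(d+1)\varepsilon\ge1$. For the worst value of $k$, the smallest semidefinite relaxation has size between $\Omega((n/\log n)^d)$ and $O(n^{d+5})$.

In particular, the FPTAS has no counterpart among these relaxations: their size cannot be polynomial in $n$ and $1/\varepsilon$.

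Section 2 defines the model and reviews earlier work. Section 3 contains two examples and the basic bounds for RKP. Linear relaxations are treated in Sect. 4 and semidefinite relaxations in Sect. 5. Open questions are collected in Sect. 6.

## 2 Relaxations of quadratic knapsack problems

Many bounds for QKP replace the products $x_ix_j$ by variables $X_{ij}$. Examples are the linear programs of Billionnet and Calmels (1996) and Caprara et al. (1999), and the semidefinite programs of Helmberg et al. (2000). We use the model of approximate extended formulations of Braun et al. (2015).

A *relaxation* for $(n,k)$ is a set $K\subseteq\mathbb R^{n\times n}$ that contains $xx^\top$ for every feasible $x$. It has *ratio* $\rho$ if

$$
\sup_{X\in K}a^\top Xb\le\rho\cdot\mathrm{OPT}\qquad\text{for all instances }a,b .
$$

It is *linear of size $s$* if it is an affine image of a polyhedron given by $s$ inequalities. It is *semidefinite of size $s$* if it is an affine image of a set given by a linear matrix inequality of order $s$. Equations and auxiliary variables are allowed and are not counted.

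We denote the smallest sizes that achieve ratio $1+\varepsilon$ by $\mathrm{LP}(n,k,\varepsilon)$ and $\mathrm{SDP}(n,k,\varepsilon)$. Constants in asymptotic notation may depend on $\varepsilon$ and $r$, but not on $n$ or $k$.

Lower bounds in this model rest on the factorization theorem of Yannakakis (1991). We use the following form; see Braun et al. (2015) and Gouveia et al. (2013).

**Lemma 1** *Let finitely many inequalities $a(z)^\top Xb(z)\le\beta(z)$, indexed by $z$, be valid for a relaxation $K$ of size $s$. For feasible $x$, let $M(z,x)$ be the slack of inequality $z$ at $xx^\top$.*

- *If $K$ is linear, then $M(z,x)=\sum_{t=1}^{s+1}u_t(z)v_t(x)$ with $u_t,v_t\ge0$.*
- *If $K$ is semidefinite, then $M(z,x)=\operatorname{tr}(A_zB_x)$ with positive semidefinite matrices $A_z,B_x$ of order $s+1$.*

The closest earlier work transfers lower bounds from the hierarchies of Sherali and Adams (1990) and Lasserre (2001) to arbitrary relaxations. This was done by Chan et al. (2016) and Kothari et al. (2017) for linear programs, and by Lee et al. (2015) and Kothari and Lin (2026) for semidefinite programs. For the matching polytope, Sinha (2018) showed that ratio $1+\varepsilon$ requires linear relaxations of size $n^{\Omega(1/\varepsilon)}$ for fixed $\varepsilon$.

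To our knowledge, the size of relaxations of RKP has not been studied. For linear relaxations we determine the exact exponents of both $n$ and $k$, which requires an argument that remains sharp as $k$ grows.

Our constructions use the following standard scheme. Add $k$ dummy items with zero profits, and let

$$
\mathcal S=\Big\{x\in\{0,1\}^{n+k}:\sum_i x_i=k\Big\}.
$$

Then $\max_{\mathcal S}f=\mathrm{OPT}$. For a convex cone $\mathcal C$ of nonnegative functions on $\mathcal S$ with $1\in\mathcal C$, put

$$
K(\mathcal C)=\big\{(L(x_ix_j))_{i,j\le n}\;:\;L\colon\mathbb R^{\mathcal S}\to\mathbb R\text{ linear},\ L(1)=1,\ L\ge0\text{ on }\mathcal C\big\}.
$$

Evaluation at the points of $\mathcal S$ shows that $K(\mathcal C)$ is a relaxation. It is linear of size $s$ if $s$ functions generate $\mathcal C$. It is semidefinite of size $s$ if $\mathcal C$ consists of the sums of squares from a space of dimension $s$.

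We write $g\preceq h$ if $h-g\in\mathcal C$. To prove ratio $\rho$, it suffices to show $f\preceq\rho\cdot\mathrm{OPT}$ for every instance. The functions $x_i$ and $1-x_i$ are called *literals*, and $x^B$ stands for $\prod_{i\in B}x_i$.

## 3 Rectangular knapsack problems

### 3.1 Illustrative examples

***Example 1*** Let $K$ consist of the matrices $X\ge0$ for which some $y\in[0,1]^n$ satisfies

$$
\sum_i y_i\le k,\qquad X_{ij}\le y_i\ \text{ for all }i,j,\qquad\sum_jX_{ij}\le k\,y_i\ \text{ for all }i.
$$

For each $i$, the sum $\sum_jb_jX_{ij}$ is at most $y_i$ times the sum of the $k$ largest entries of $b$. Hence $a^\top Xb\le\mathcal U$. Equality holds for $X=x'x''^\top$, where $x'$ and $x''$ select the $k$ largest entries of $a$ and of $b$. The inequality $\mathcal U\le4.5\cdot\mathrm{OPT}$ of Schulze et al. therefore says that this relaxation of size $O(n^2)$ has ratio 4.5.

***Example 2*** For $z\in\{-1,1\}^n$, let $a_i=(1+z_i)/2$ and $b_i=(1-z_i)/2$. A set $I$ of $k$ items has the value

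$$
\frac14\Big(k^2-\Big(\sum_{i\in I}z_i\Big)^2\Big),
$$

and $\mathrm{OPT}\le\lfloor k^2/4\rfloor$. These perfectly negatively correlated instances are easy to solve individually. We will see that a single relaxation must be large to handle all of them.

### 3.2 Bounds

We begin with a bound on the size that holds for every ratio.

**Lemma 2** *For all $\varepsilon\ge 0$ and $2\le k<n$, we have $\mathrm{LP}(n,k,\varepsilon)\ge\binom n2-1$.*

***Proof*** If $a$ and $b$ are unit vectors, then $\mathrm{OPT}=1$. Hence the inequalities $X_{ij}\le1+\varepsilon$, $i<j$, are valid. Their slacks at the solutions with two items form the matrix $(1+\varepsilon)\mathbf 1\mathbf 1^\top-\mathrm{Id}$ of order $\binom n2$. This matrix is nonsingular, so Lemma 1 gives the claim. □

Next we compare OPT with the maximum of $f$ over $Q=\operatorname{conv}\mathcal S$. We may assume $a,b\ne0$.

**Lemma 3** *Let $Q'$ be $Q$, or a nonempty set $\{y\in Q:\sum_{i\in C}y_i=j\}$ with an item set $C$ and an integer $j$. Then $f$ attains its maximum over $Q'$ either in $\mathcal S$ or at a point $y=\lambda x'+(1-\lambda)x''$, where $0<\lambda<1$, $x',x''\in\mathcal S\cap Q'$, and $x'$ arises from $x''$ by replacing an item $q$ with an item $p$. In the latter case,*

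$$
f(y)\le\mathrm{OPT}+\lambda(1-\lambda)(a_p-a_q)(b_q-b_p). \tag{1}
$$

***Proof*** Take a maximizer $y^0$, and maximize $b^\top y$ over the section $\{y\in Q':a^\top y=a^\top y^0\}$. An optimal vertex of the section maximizes $f$ and lies on a face of $Q'$ of dimension at most one.

The polytope $Q'$ is a hypersimplex or a product of two hypersimplices. So its vertices lie in $\mathcal S$, and its edges exchange two items. Along such an edge, $f(y)-\lambda f(x')-(1-\lambda)f(x'')$ equals the last term of (1). □

Fix a maximizer $y^*$ over $Q$ as in Lemma 3. Multiplying $a$ and $b$ by separate positive real factors does not change any ratio, so we may assume

$$
a^\top y^*=b^\top y^*=T/2>0 .
$$

One common scaling factor is still free. Let $c=a+b$, and let $\tau$ be the $k$-th largest entry of $c$. Write $a_i=\alpha_ic_i$ with $\alpha_i\in[0,1]$, and define

$$
\psi_i(y)=(\tau-c_i)_+\,y_i+(c_i-\tau)_+\,(1-y_i),\qquad\text{where }t_+=\max\{t,0\}.
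$$

**Lemma 4** *We have $T=k\tau+\sum_i(c_i-\tau)_+$. Moreover,*

$$
T-c^\top y=\sum_i\psi_i(y)\quad\text{for all }y\in Q,\qquad\text{and}\qquad 4\,\mathrm{OPT}\ge T^2-\tau^2 .
$$

***Proof*** The gradient of $f$ at $y^*$ is $\frac T2c$, so $y^*$ maximizes $c^\top y$ over $Q$. Hence $T$ is the sum of the $k$ largest entries of $c$, which is the first identity. The second follows by summing $\psi_i(y)=(\tau-c_i)y_i+(c_i-\tau)_+$.

If $y^*\in\mathcal S$, then $4\,\mathrm{OPT}=T^2$. Otherwise both $x'$ and $x''$ maximize $c^\top y$, so $c_p=c_q=\tau$. The last term of (1) is then at most $\tau^2/4$. □

## 4 Linear relaxations

### 4.1 Construction of small relaxations

We first reduce every instance to one with $a_i+b_i=1$ for all $i$. Then we apply the clique inequalities of the cut polytope (Barahona and Mahjoub 1986) to sets of $r$ items.

**Theorem 1** *Let $2\le k<n$, and let $r\ge3$ be odd.*

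*(a) If $\varepsilon\ge1$, then $\mathrm{LP}(n,k,\varepsilon)=O(n^2)$.*

*(b) If $\varepsilon\ge1/r$, then $\mathrm{LP}(n,k,\varepsilon)=O(n^r)$.*

*(c) If $\varepsilon>1/r$, then $\mathrm{LP}(n,k,\varepsilon)=O\big((1+\frac{\log n}{k})\,n^r/k^{r-2}\big)$.*

***Proof*** In (b) and (c) we may assume $k>r$. Otherwise the indicator functions of the $O(n^r)$ points of $\mathcal S$ generate a relaxation with ratio 1. Thus $\varepsilon(k-1)\ge1$ in all three parts.

Among the generators of $\mathcal C$ we always include the $O(n^2)$ products of at most two literals. Scale the instance so that $T=k$, and put

$$
\bar a_i=\tau\alpha_i+\frac1k\sum_j\alpha_j(c_j-\tau)_+ .
$$

Define $\bar b_i$ in the same way with $1-\alpha$ in place of $\alpha$. By Lemma 4, $\bar a_i+\bar b_i=1$ and $4\,\mathrm{OPT}\ge k^2-1$.

On $\mathcal S$, the differences

$$
\bar a^\top x-a^\top x=\sum_i\alpha_i\psi_i(x),\qquad \bar b^\top x-b^\top x=\sum_i(1-\alpha_i)\psi_i(x)
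$$

are nonnegative combinations of literals. For a pair $e=\{i,j\}$, let $w_e=\bar a_i\bar b_j+\bar a_j\bar b_i\in[0,1]$. Since $\bar a_i\bar b_i\le\frac14$, we obtain

$$
f\preceq(\bar a^\top x)(\bar b^\top x)\preceq\frac k4+\sum_ew_ex^e .
$$

It now suffices to show

$$
\sum_ew_ex^e\preceq\frac{1+\varepsilon}2\binom k2. \tag{2}
$$

Indeed, (2) and $\varepsilon(k-1)\ge1$ give $4f\preceq k+(1+\varepsilon)k(k-1)\le(1+\varepsilon)(k^2-1)$.

**Part (a)** Inequality (2) follows from $w_e\le1$ and the identity $\sum_ex^e=\binom k2$ on $\mathcal S$.

**Part (b)** Place each item $i$ on the left side of a cut independently with probability $\bar a_i$. Then $w_e$ is the probability that $e$ is cut. A cut separates at most $(r^2-1)/4$ pairs of an $r$-set $B$. With $\gamma=\frac12(1+\frac1r)$, this gives

$$
\sum_{e\subseteq B}(w_e-\gamma)\le0 .
$$

For a family $\mathcal B$ of $r$-sets and a number $\mu>0$, define

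$$
\delta_e(x)=x^e-\frac1\mu\sum_{B\in\mathcal B,\ e\subseteq B}x^B .
$$

If $x^B\in\mathcal C$ for all $B\in\mathcal B$, then

$$
\sum_ew_ex^e\preceq\gamma\binom k2+\sum_e(w_e-\gamma)\,\delta_e(x). \tag{3}
$$

Take all $r$-sets and $\mu=\binom{k-2}{r-2}$. Then every $\delta_e$ vanishes on $\mathcal S$, and (2) follows.

**Part (c)** Let $\eta=(\varepsilon-\frac1r)/2$ and $\mu=C_0(1+\frac{\ln n}k)$, with a large constant $C_0$. If $\mu\ge\binom{k-2}{r-2}$, the claim follows from (b). Otherwise, put each $r$-set into $\mathcal B$ independently with probability $\pi=\mu/\binom{k-2}{r-2}$.

Fix $x\in\mathcal S$ with support $I$, and note that $\delta_e(x)=0$ unless $e\subseteq I$. For any signs $\sigma_e$,

$$
\mu\sum_{e\subseteq I}\sigma_e\delta_e(x)=\sum_{B\subseteq I,\ |B|=r}\big(\pi-\mathbf 1[B\in\mathcal B]\big)\sum_{e\subseteq B}\sigma_e .
$$

The summands on the right are independent, centered and bounded by $r^2$. Their total variance is $O(\mu k^2)$. By Bernstein's inequality, the sum exceeds $\mu\eta\binom k2$ with probability $\exp(-\Omega(\mu k^2))$.

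There are at most $(2n)^k2^{k^2}$ choices of $x$ and the signs, and $\mu k^2=C_0(k^2+k\ln n)$. For large $C_0$, the union bound and Markov's inequality therefore give a family with $|\mathcal B|=O(\mu n^r/k^{r-2})$ and

$$
\sum_e|\delta_e(x)|\le\eta\binom k2\qquad\text{for all }x\in\mathcal S .
$$

Add to $\mathcal C$ the nonnegative functions $x^B$ for $B\in\mathcal B$, $|\delta_e|\pm\delta_e$ for all pairs $e$, and $\eta\binom k2-\sum_e|\delta_e|$. None of them depends on the instance. Since $|w_e-\gamma|\le1$, the last sum in (3) is $\preceq\eta\binom k2$. This proves (2). □

### 4.2 A matching lower bound

We now show that the size in Theorem 1(c) is necessary. As in Chan et al. (2016), we restrict the problem to a random set of items, on which most terms of a factorization essentially depend on fewer than $r$ items.

To obtain the correct power of $k$, we must tolerate almost $k^2$ exceptional terms, and we cannot discard them as an error. Instead, we build a linear functional that is adapted to these terms and is nonnegative on each of them. A random choice of signs then controls the small Fourier coefficients.

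For $u\colon\{-1,1\}^n\to\mathbb R$, let $\hat u(S)=\mathbb E_z[u(z)z^S]$, with $z$ uniform. We use Bonami's inequality (O'Donnell 2014, Theorem 9.21): a polynomial $P$ of degree at most $\ell$ in independent uniform signs satisfies

$$
\|P\|_p\le p^{\ell/2}\,\|P\|_2\qquad\text{for all }p\ge2. \tag{4}
$$

**Theorem 2** *Let $r\ge3$ be odd and $0<\varepsilon<\frac1{r-2}$. There is a constant $k_0$ such that, for all $k_0\le k<n$,*

$$
\mathrm{LP}(n,k,\varepsilon)=\Omega\left(\frac{n^r}{k^{r-2}\,(\log n)^{2r^2+1}}\right).
$$

***Proof*** Let $\Lambda=\ln n$ and $R=\mathrm{LP}(n,k,\varepsilon)+1$. Suppose that

$$
R\le n^rk^{2-r}\Lambda^{-2r^2-1}. \tag{5}
$$

We derive a contradiction when $k$, and hence $n$, is large.

Lemma 2 and (5) give $(n/k)^{r-2}\ge\Lambda^{2r^2+1}/4$. Therefore

$$
N:=\lfloor n/(2k)\rfloor\ge\Lambda^{2r+1}.
$$

For the instances of Example 2, the inequalities $a^\top Xb\le(1+\varepsilon)k^2/4$ are valid. By Lemma 1, for every $k$-set $I$,

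$$
M_I(z):=\varepsilon k^2+\Big(\sum_{i\in I}z_i\Big)^2=\sum_{t=1}^Ru_t(z)\,v_t(I),\qquad u_t,v_t\ge0. \tag{6}
$$

Delete the terms with $u_t=0$, and scale the others so that $\max u_t=1$. Then $v_t(I)\le2k^2$. Call $t$ *negligible* if $\mathbb Eu_t<n^{-2r-2}$. In Steps 1 to 4, $t$ ranges over the remaining indices, and $g_t=u_t/\mathbb Eu_t$.

**Step 1: Influential items.** Let $P$ be the part of $g_t$ of degree at most $r-1$. The function $g_t$ is a probability density bounded by $n^{2r+2}$. By (4),

$$
\|P\|_2^2=\mathbb E[g_tP]\le\big(\mathbb E[g_t|P|^\Lambda]\big)^{1/\Lambda}\le e^{2r+2}\Lambda^{(r-1)/2}\|P\|_2 .
$$

Thus the numbers

$$
\iota_t(i)=\sum_{S\ni i,\ |S|\le r-1}\hat g_t(S)^2
$$

satisfy $\sum_i\iota_t(i)=O(\Lambda^{r-1})$. Put $\delta=\Lambda^{-r-1}$ and $J_t=\{i:\iota_t(i)\ge\delta\}$. Then $|J_t|=O(\Lambda^{2r})$.

**Step 2: Restriction to $2k$ items.** Take $2k$ disjoint blocks of $N$ items. Form a set $W$ by choosing one item from each block, uniformly and independently. Let

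$$
Y_t=\sum_{i\in W\setminus J_t}\iota_t(i).
$$

This is a sum of independent variables with values in $[0,\delta]$, and $\mathbb EY_t/\delta=O(\Lambda^{2r}/N)=O(1/\Lambda)$. Hence $\mathbb E\exp(Y_t/\delta)\le\exp(2\,\mathbb EY_t/\delta)\le2$. Since $R\le n^r$, with probability at least $1-2/n$ we have

$$
Y_t\le(r+1)\Lambda\delta=(r+1)\Lambda^{-r}\qquad\text{for all }t. \tag{7}
$$

Call a pair of items in $W$ *special* if it lies in some $J_t$ with $|J_t\cap W|\ge r$. Call all other pairs *ordinary*. Each special pair lies in an $r$-subset of some $J_t\cap W$. A fixed $r$-set is contained in $W$ with probability at most $N^{-r}$. By (5), the expected number of special pairs is therefore at most

$$
\binom r2\sum_t\binom{|J_t|}rN^{-r}=O\big(R\,\Lambda^{2r^2}(k/n)^r\big)=O(k^2/\Lambda).
$$

Fix a set $W$ that satisfies (7) and has $O(k^2/\Lambda)$ special pairs.

**Step 3: Local distributions.** For $B\subseteq W$ with $|B|=r-1$, generate signs $(\xi_i)_{i\in B}$ as follows. Choose a uniformly random perfect matching of $B$, and treat its pairs independently. An ordinary pair receives opposite signs in random order. A special pair receives two independent uniform signs.

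For $S\subseteq B$, let $m_S=\mathbb E\,\xi^S$. Given the matching, $\xi^S$ has mean $(-1)^{|S|/2}$ if $S$ is a union of ordinary matched pairs, and mean zero otherwise. So $m_S=0$ when $|S|$ is odd, and for $|S|=2j$,

$$
m_S=\frac{(-1)^j\operatorname{pm}(S)}{(r-2)(r-4)\cdots(r-2j)} .
$$

Here $\operatorname{pm}(S)$ counts the perfect matchings of $S$ that use only ordinary pairs. This expression does not depend on $B$. Hence $m_S$ is well defined for all $S\subseteq W$ with $|S|\le r-1$. It has three further properties:

- $m_\emptyset=1$ and $|m_S|\le1$;
- $m_S=-1/(r-2)$ if $S$ is an ordinary pair;
- $m_S=0$ if $S$ is nonempty and contains no ordinary pair.

**Step 4: Random signs.** For $\sigma\in\{-1,1\}^W$, define

$$
P_t(\sigma)=\sum_{\substack{S\subseteq W,\ S\not\subseteq J_t\\ |S|\le r-1}}m_S\,\hat g_t(S)\,\sigma^S .
$$

Then $\|P_t\|_2^2\le Y_t$. For $p=(r+1)\Lambda$, inequalities (4) and (7) give $\|P_t\|_p=O(\Lambda^{-1/2})$. By Markov's inequality, $|P_t(\sigma)|>e\|P_t\|_p$ holds with probability at most $n^{-r-1}$.

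Choose a constant $\eta\in(0,1]$ with $(1+\eta)\varepsilon<1/(r-2)$. For large $n$, the union bound allows us to fix $\sigma$ such that $|P_t(\sigma)|\le\eta$ for all $t$. Define

$$
\Phi(u)=\eta\,\hat u(\emptyset)+\sum_{S\subseteq W,\ |S|\le r-1}m_S\,\hat u(S)\,\sigma^S .
$$

We claim that $\Phi(g_t)\ge0$. Since $\eta+P_t(\sigma)\ge0$, it suffices to consider the terms of the sum with $S\subseteq J_t\cap W$.

*Case 1: $|J_t\cap W|\le r-1$.* Average $g_t$ over all coordinates outside $J_t\cap W$. The result is a nonnegative function. Take an $(r-1)$-set $B$ with $J_t\cap W\subseteq B\subseteq W$, and generate $\xi$ as in Step 3. The terms in question add up to the expected value of the averaged function at $(\sigma_i\xi_i)_i$, which is nonnegative.

*Case 2: $|J_t\cap W|\ge r$.* All pairs in $J_t\cap W$ are special. Only $S=\emptyset$ contributes, and its term equals 1.

**Step 5: The contradiction.** For negligible $t$, we have $|\Phi(u_t)|\le n^r\,\mathbb Eu_t\le n^{-r-2}$. Together with (6) and Step 4, this shows that every $k$-set $I$ satisfies

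$$
\Phi(M_I)\ge-R\cdot2k^2\cdot n^{-r-2}\ge-2 .
$$

Since $|W|=2k$, there is a $k$-set $I\subseteq W$ on which $\sigma$ is constant. From $M_I=\varepsilon k^2+k+2\sum_{\{i,j\}\subseteq I}z_iz_j$ we obtain

$$
\Phi(M_I)\le(1+\eta)(\varepsilon k^2+k)-\frac{k(k-1)-O(k^2/\Lambda)}{r-2}.
$$

By the choice of $\eta$, the right-hand side is less than $-2$ for large $k$. This contradiction refutes (5). □

***Remark 1*** For fixed $\rho$ and all sufficiently large $k<n$, Lemma 2 and Theorems 1 and 2 give the following optimal sizes, up to powers of $\log n$.

| ratio | $\rho\ge2$ | $\frac43<\rho<2$ | $\frac65<\rho<\frac43$ | $\frac87<\rho<\frac65$ |
|---|---|---|---|---|
| size | $n^2$ | $n^3/k$ | $n^5/k^3$ | $n^7/k^5$ |

Thus the ratio 4.5 of Example 1 can be lowered to 2 within quadratic size. No smaller constant is possible at that size if $k$ is sufficiently large and $k\le n/(\ln n)^{20}$. If $k$ is proportional to $n$, on the other hand, Theorem 1(c) achieves every fixed ratio above 1 with size $O(n^2)$.

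## 5 Semidefinite relaxations

Throughout this section, $0<\varepsilon<\frac18$, and $d\ge2$ is the least positive integer with $4d(d+1)\varepsilon\ge1$.

The construction simulates one branching step inside the relaxation. For this we need the following lemma. Its first part is the exact quantum algorithm for threshold functions of Ambainis et al. (2013), written as a polynomial identity.

**Lemma 5** *Let $J=w_1+\dots+w_k$ on $\{0,1\}^k$. Let $h$ and $j$ be integers with $0\le j<k$ and $k-h\le j\le h-1$. Then $\mathbf 1[J\ge j+1]$ and $\mathbf 1[J\le j]$ are sums of squares of polynomials of degree at most $h$. The same holds for $(J-j-1)_+$ and $(j-J)_+$ with degree $h+1$.*

***Proof*** Consider $m=2h-1$ signs $z_s$ with sum $Z$. We show by induction that $\mathbf 1[Z>0]$ is a sum of squares of polynomials of degree at most $h$. This is clear for $h=1$. For $h>1$, use the identity

$$
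m(m-1)^2=(m-2)\sum_{s<t}(z_s-z_t)^2+\sum_s(Z-z_s)^2 .
$$

If $z_s\ne z_t$, deleting $z_s$ and $z_t$ preserves the sign of $Z$. If $Z-z_s\ne0$, then $|Z-z_s|\ge2$, so deleting $z_s$ and any other sign also preserves it. Multiply the identity by $\mathbf 1[Z>0]$, and apply the induction hypothesis to each term.

Fixing $h-j-1$ signs to $+1$ and $h-k+j$ signs to $-1$ gives $\mathbf 1[J\ge j+1]$. Further,

$$
(J-j-1)_+=\sum_sw_s^2\cdot\mathbf 1[w_1+\dots+w_{s-1}\ge j+1],
$$

and each indicator here is a restriction of $\mathbf 1[J\ge j+1]$. The remaining two claims follow on replacing $w_s$ by $1-w_s$ and $j$ by $k-j-1$. □

**Theorem 3** *For all $2\le k<n$, we have $\mathrm{SDP}(n,k,\varepsilon)=O(n^{d+5})$. If $k\ge2d+1$, then $\mathrm{SDP}(n,k,\varepsilon)=O(n^2)$.*

***Proof*** By Lemma 4, on $\mathcal S$ we have

$$
T^2-4f=(T+c^\top x)\sum_i\psi_i(x)+(a^\top x-b^\top x)^2 . \tag{8}
$$

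A product of literals equals its own square, so (8) is a sum of squares of quadratic polynomials. This gives a relaxation of size $O(n^2)$. Its ratio is at most $k^2/(k^2-1)$, since $4\,\mathrm{OPT}\ge T^2-\tau^2$ and $T\ge k\tau$. The case $k\ge2d+1$ follows.

If $k\le d+5$, the squares of all functions on $\mathcal S$ give ratio 1 and size $O(n^{d+5})$.

It remains to treat $d+6\le k\le2d$. Put $h=d+3$, so that $h+3\le k\le2h-1$. Let $i_1(x)<\dots<i_k(x)$ be the items selected by $x\in\mathcal S$. Let $V_\ell$ be spanned by the functions that depend on at most $\ell$ of these indices, and let $\Sigma_\ell$ be the cone of sums of squares from $V_\ell$. Literals belong to $\Sigma_1$, and $\Sigma_\ell\Sigma_{\ell'}\subseteq\Sigma_{\ell+\ell'}$.

We use $\mathcal C=\Sigma_{h+2}$, which gives size at most $2^k(2n)^{h+2}=O(n^{d+5})$. If $\tau=0$, then (8) already proves $f\preceq\mathrm{OPT}$. Otherwise, scale so that $\tau=1$. Then $T\ge k$.

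**Step 1: Branching.** Let $\omega=T/(2h)>\frac12$. Every item with $y_i^*>0$ has $c_i\ge1$, since $\psi_i(y^*)=0$. As $a^\top y^*=T/2$, the items with $\alpha_i>\omega$ have total $y^*$-weight at most $h$. The same holds for the items with $\alpha_i<1-\omega$.

Starting from the first of these sets and adding items one at a time, we find a set $C$ with

$$
\{i:\alpha_i>\omega\}\subseteq C\subseteq\{i:\alpha_i\ge1-\omega\},\qquad k-h\le\sum_{i\in C}y_i^*\le h .
$$

Write $J(y)=\sum_{i\in C}y_i$. Choose an integer $j\in[k-h,h-1]$ with $j\le J(y^*)\le j+1$. The two branches are

$$
Q^-=\{y\in Q:J(y)\le j\},\qquad Q^+=\{y\in Q:J(y)\ge j+1\}.
$$

**Step 2: In each branch, $f\le(1+\varepsilon)\mathrm{OPT}$.** The function $\sqrt f$ is concave. Moving toward $y^*$ therefore shows that the maximum over a nonempty branch is attained where its branching inequality is tight. Choose a maximizer $y$ on that face as in Lemma 3.

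Suppose that $f(y)>\mathrm{OPT}$. The items $p$ and $q$ are both in $C$ or both outside $C$. Hence $\zeta=\alpha_p-\alpha_q$ satisfies $|\zeta|\le\omega$. From $(c^\top y)^2\ge4f(y)>T^2-1$ we obtain

$$
\sum_i\psi_i(y)=T-c^\top y\le\frac1{2T-1}\le\frac1{2h+5}=:\beta .
$$

By symmetry, assume $\Delta=c_p-c_q\ge0$. Since $y_p=\lambda$ and $y_q=1-\lambda$, the sum $\psi_p(y)+\psi_q(y)$ is at least $\lambda(1-\lambda)\Delta$ and at least $c_q-1$. Both quantities are therefore at most $\beta$. Moreover,

$$
(a_p-a_q)(b_q-b_p)=(c_q\zeta+\Delta\alpha_p)\big(c_q\zeta-\Delta(1-\alpha_p)\big)\le c_q^2\omega^2+c_q\omega\Delta .
$$

Now (1) and $\omega>\frac12$ give

$$
4(f(y)-\mathrm{OPT})\le(c_q\omega+2\beta)^2\le(1+5\beta)^2\omega^2 .
$$

Since $2d+1=2h-5$, we also have

$$
(1+5\beta)\,\frac{2d+1}{2h}=1-\frac{25}{h(2h+5)}\le1-\frac1{T^2}.
$$

Thus $4(f(y)-\mathrm{OPT})\le(T^2-1)/(2d+1)^2\le4\varepsilon\,\mathrm{OPT}$.

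**Step 3: The certificate.** Fix a nonempty branch, with maximizer $y$ and maximum $\nu=f(y)$. Let $\theta$ be its indicator function on $\mathcal S$. Apply Lemma 5 with $w_s=\mathbf 1[i_s(x)\in C]$. It shows that $\theta\in\Sigma_h$, and that the product of $\theta$ with the slack of the branching inequality lies in $\Sigma_{h+1}$.

We claim that $\theta\cdot(\nu-f)\in\Sigma_{h+2}$. If $\nu=0$, this function vanishes. Otherwise, let $u=a^\top x/a^\top y$ and $v=b^\top x/b^\top y$. Then

$$
\frac4\nu(\nu-f)=(2-u-v)(2+u+v)+(u-v)^2 .
$$

First-order optimality of $y$ gives $2-u-v\ge0$ on the branch. By Farkas' lemma, $2-u-v$ agrees on $\mathcal S$ with a nonnegative combination of the constant 1, the literals and the branching slack. Since $2+u+v\in\Sigma_1$, the claim follows.

The indicators of the two branches sum to 1 on $\mathcal S$. Adding the certificates and using Step 2 gives $f\preceq(1+\varepsilon)\mathrm{OPT}$. □

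For the lower bound we use a theorem of Grigoriev (2001) and Laurent (2003, Theorem 6). For odd $k\ge3$, there is a function $D\colon\{-1,1\}^k\to\mathbb R$ with

$$
\mathbb ED=1,\qquad\mathbb E\Big[D\cdot\Big(\sum_i z_i\Big)^2\Big]=0,\qquad\mathbb E[DP^2]\ge0\ \text{ whenever }\deg P\le\frac{k-1}2 . \tag{9}
$$

Combined with (9), Theorem 1.8 of Lee et al. (2015) gives the exponent $(d-1)/2$. To match Theorem 3, we follow their method with a sharper estimate of the error term.

**Theorem 4** *For $k=2d-1$, we have $\mathrm{SDP}(n,k,\varepsilon)=\Omega((n/\log n)^d)$.*

***Proof*** Take $k$ disjoint blocks of $N=\lfloor n/k\rfloor$ items. Let $I$ contain one item from each block, chosen uniformly and independently.

The instances of Example 2 satisfy $\mathrm{OPT}\le(k^2-1)/4$. By Lemma 1, there are positive semidefinite matrices of order $R=\mathrm{SDP}(n,k,\varepsilon)+1$ with

$$
\operatorname{tr}(A_zB_I)=g(z_I):=\frac1{k^2}\Big(\Big(\sum_{i\in I}z_i\Big)^2-1+\varepsilon(k^2-1)\Big).
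$$

We may assume $R\le n^d$. By the choice of $d$, we have $\varepsilon(k^2-1)<1$. Hence $0\le g\le1$ and $\mathbb E[Dg]<0$. Rescale $D$ so that $|D|\le1$, and write $\mathbb E[Dg]=-4\eta$. Here $\eta>0$ depends only on $\varepsilon$.

After restricting to the range of $\mathbb E_IB_I$ and changing the basis, we may assume $\mathbb E_IB_I=\mathrm{Id}$. Then $\operatorname{tr}A_z\le1$ for all $z$, and at least half of the sets $I$ satisfy $\operatorname{tr}B_I\le2R$. Replace $B_I$ by zero for the other sets, and put

$$
F(z)=\mathbb E_I[D(z_I)B_I].
$$

The eigenvalues of $F(z)$ lie in $[-1,1]$, and $\mathbb E_z\operatorname{tr}(A_zF(z))\le-2\eta$. Consequently, with probability at least $\eta$, the matrix $F(z)$ has an eigenvalue that is at most $-\eta$.

Let $G=(\mathrm{Id}-F)^m$. Summing over the eigenvalues gives

$$
\mathbb E_z\operatorname{tr}\Big(G^2\big(F+\tfrac\eta2\mathrm{Id}\big)\Big)\le2R\big(1+\tfrac\eta2\big)^{2m}-\tfrac{\eta^2}2(1+\eta)^{2m}.
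$$

This is negative for some $m=O(\log n)$. Scale $G$ so that $\mathbb E_z\|G\|_F^2=1$, where $\|\cdot\|_F$ is the Frobenius norm. The entries of $G$ have degree at most $km$, and

$$
\mathbb E_{I,z}\big[D(z_I)\,\|GB_I^{1/2}\|_F^2\big]\le-\eta/2. \tag{10}
$$

Write $GB_I^{1/2}=G_I^-+G_I^+$, where $G_I^-$ collects the Fourier terms $S$ with $|S\cap I|<d$. Fixing the coordinates outside $I$ and applying (9) shows that $\mathbb E[D(z_I)\|G_I^-\|_F^2]\ge0$. By Parseval's identity,

$$
\mathbb E\|G_I^-\|_F^2\le\mathbb E\|GB_I^{1/2}\|_F^2\le1
$$

and

$$
\mathbb E\|G_I^+\|_F^2\le2R\sum_S\|\hat G(S)\|_F^2\,\Pr[|S\cap I|\ge d]\le2R\Big(\frac{km}N\Big)^d .
$$

By the Cauchy–Schwarz inequality, replacing $GB_I^{1/2}$ with $G_I^-$ changes the left-hand side of (10) by at most $2(\mathbb E\|G_I^+\|_F^2)^{1/2}$. This change is at least $\eta/2$. Therefore

$$
R\ge\frac{\eta^2}{32}\Big(\frac N{km}\Big)^d=\Omega\big((n/\log n)^d\big).\qquad\square
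$$

## 6 Conclusion

We have determined the size of linear relaxations of RKP that do not depend on the profits, up to polylogarithmic factors. The result covers all sufficiently large $k$ and every fixed ratio above 1 other than $\frac43,\frac65,\frac87,\dots$. For the worst value of $k$, the exponent of $n$ is $1/\varepsilon+O(1)$ for linear relaxations and $1/(2\sqrt\varepsilon)+O(1)$ for semidefinite ones.

Three questions remain open:

- At the ratio $1+\frac1r$ itself, Theorems 1(b) and 2 match for large constant $k$, but they do not determine the dependence on $k$.
- The family of sets in Theorem 1(c) is random, and we do not give an explicit one.
- The semidefinite exponent is located only between $d$ and $d+5$.

The lower bounds do not apply to constraints derived from the profits. For example, the bound $T^2/4$ of Sect. 3.2 is within a factor $k^2/(k^2-1)$ of the optimum. This suggests that a branch-and-bound method for RKP should use such bounds rather than a general linearization of QKP.

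## References

Ambainis A, Iraids J, Smotrovs J (2013) Exact quantum query complexity of EXACT and THRESHOLD. arXiv:1302.1235

Barahona F, Mahjoub AR (1986) On the cut polytope. Math Program 36:157–173

Billionnet A, Calmels F (1996) Linear programming for the 0–1 quadratic knapsack problem. Eur J Oper Res 92(2):310–325

Bökler F, Chimani M, Wagner MH (2022) On the rectangular knapsack problem. Math Methods Oper Res 96:149–160

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). Math Oper Res 40(3):756–772

Caprara A, Pisinger D, Toth P (1999) Exact solution of the quadratic knapsack problem. INFORMS J Comput 11(2):125–137

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. J ACM 63(4):34

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. Math Oper Res 38(2):248–264

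Grigoriev D (2001) Complexity of Positivstellensatz proofs for the knapsack. Comput Complex 10(2):139–154

Helmberg C, Rendl F, Weismantel R (2000) A semidefinite programming approach to the quadratic knapsack problem. J Comb Optim 4(2):197–215

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300

Kothari PK, Meka R, Raghavendra P (2017) Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings of STOC 2017, pp 590–603

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. SIAM J Optim 11(3):796–817

Laurent M (2003) Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. Math Oper Res 28(4):871–883

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp 567–576. Full version: arXiv:1411.6317

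O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press, Cambridge

Schulze B, Stiglmayr M, Paquete L, Fonseca CM, Willems D, Ruzika S (2020) On the rectangular knapsack problem: approximation of a specific quadratic knapsack problem. Math Methods Oper Res 92:107–132

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J Discrete Math 3(3):411–430

Sinha M (2018) Lower bounds for approximating the matching polytope. In: Proceedings of SODA 2018, pp 1585–1604

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43(3):441–466
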